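# Voltage Control Beyond the One-Half Bound: A Semidefinite Optimization Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A centralized voltage controller decides which capacitor and reactor banks to switch, trading voltage deviation against switching cost. For the linearized power flow model, Liu et al. proved an optimality bound of 1/3 under an assumption on local optima, and a bound of 1/2 under heavy loading. We give a randomized polynomial-time algorithm with an expected optimality bound of $5/9-\epsilon$ in the same model. It applies to every efficiently computable convex penalty and every sensitivity matrix, and it needs neither condition. We also show that, when arbitrary sensitivity matrices are allowed, it is NP-hard to guarantee any constant bound above 3/4. Finally, we identify a constant $\alpha^*\in[5/9,3/4]$ that can be approached in polynomial time and that is optimal for arbitrary sensitivity matrices under the Unique Games Conjecture.

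## 1. INTRODUCTION

Operators correct voltage deviations by switching devices that supply or absorb reactive power. Each device affects many buses, so the devices have to be chosen jointly. The number of configurations is exponential in the number of devices, which makes approximation algorithms with provable guarantees desirable.

Liu, Clark, Lee, Bushnell, Kirschen and Poovendran [11] obtained such a guarantee by extending the control cost $f$ to a supermodular function $\hat f$. Let $M$ be an upper bound on $\hat f$, and let $f^*$ be the minimum cost. An algorithm has *optimality bound* $\alpha$ if its output $Z$ satisfies
$$\mathbb E[M-f(Z)]\ge\alpha\,(M-f^*).$$
Their main result [11, Theorem 2] gives $\alpha=1/(3+\epsilon)$, assuming that every approximate local optimum costs less than the opposite configuration. Under heavy loading, where all sensitivities are nonnegative, they obtain $\alpha=1/2$.

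No algorithm for general submodular functions can exceed 1/2 by a constant with polynomially many function evaluations [7]. To pass this value, we use the fact that each bus contributes a convex function of one linear form. Our contributions are the following.

- We prove an optimality bound of $5/9-\epsilon$ for convex penalties and sensitivities of either sign, with no assumption on local optima (Theorem 1). The algorithm solves one semidefinite program (SDP), and its running time is polynomial in the input size and $1/\epsilon$.
- We show that this bound still holds when $M$ is replaced by an explicit number $M_0\le M$. As a result, it also improves the heavy loading bound.
- For arbitrary sensitivity matrices, we prove NP-hardness above 3/4. Under the Unique Games Conjecture (UGC), we characterize the best achievable bound as a limit of SDP integrality ratios (Theorem 2). We do not determine its numerical value.

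Section 2 discusses earlier work, and Section 3 gives the model and background. Section 4 develops the algorithm and proves the main theorem. Section 5 treats the limits of approximation, and Section 6 concludes.

## 2. RELATED WORK

The submodular approach to voltage control was introduced in [11] and continued in [12]. It leads to submodular maximization over the bases of a matroid that has two disjoint bases. General results for this setting include the ratios 1/6 of Lee et al. [10] and 1/4 of Vondrák [19]. The heavy loading case is unconstrained, so the 1/2-approximation of Buchbinder et al. [5] applies. We know of no earlier bound above 1/2 for general convex penalties in either case.

Stobbe and Krause [18] studied sums of concave functions of linear forms, and we use their decomposition into threshold terms. Du [6] obtains the ratio $\min_d[1-(1-1/d)^{d-1}]$ for sums of nonnegative concave functions of cardinality, where $d\ge2$ ranges over the arities. That result also allows a matroid constraint. It requires equal weights within each term, and it equals 1/2 when some term has two variables. Special cases such as MAX DI-CUT [3] and MAX SAT [20] have higher known ratios, which we do not improve.

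Our rounding builds on hyperplane rounding [8] and its biased versions [17, 2]. Perturbing an SDP rounding by independent noise goes back at least to Andersson and Engebretsen [1]. We also use systematic sampling [13]. The new step is a quadratic bound on the perturbed penalty that holds for any number of devices with any weights (Lemmas 6 and 7).

Section 5 relies on the theory of Raghavendra [15] and Raghavendra and Steurer [16] for constraints of bounded arity. Brakensiek et al. [4] extended that theory to long clauses. A proof of UGC has recently been announced [14], but we keep UGC as an explicit hypothesis.

## 3. SYSTEM MODEL AND PRELIMINARIES

This section fixes the notation and states the rounding result that we use.

### 3.1 Power System Model

The grid has $n$ buses and $m$ switchable devices. A configuration is a vector $x\in\{-1,1\}^m$, where $x_j=1$ means that device $j$ is on. As in [11], voltage changes follow the linearization $\Delta\mathbf v=J^{-1}\Delta\mathbf q$. The deviation from the reference voltage at bus $k$ therefore has the form
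$$\sum_{j=1}^m a_{kj}\frac{1+x_j}{2}-\hat V_k^*,\qquad a_{kj}=(J^{-1})_{kj}|\Delta Q_j| .$$
We place no restriction on the sensitivities $a_{kj}$.

Bus $k$ incurs $\lambda h_k$ of its deviation, where $\lambda\ge0$ and $h_k:\mathbb R\to\mathbb R$ is convex. Changing the state of device $j$ costs $c_j$. Throughout, the data are rational, and each $h_k$ can be evaluated exactly at rational points in polynomial time.

A *literal* of device $j$ is one of the functions $(1\pm x_j)/2$. It is *true* when it equals 1, and its complement is the other literal of the same device. We write $t_+=\max\{t,0\}$.

### 3.2 Background on Semidefinite Rounding

Let $Y\succeq0$ be a matrix with unit diagonal, indexed by $0,\dots,m$. Define a linear functional on functions of degree at most two on $\{-1,1\}^m$ by
$$L_Y(1)=1,\qquad L_Y(x_i)=Y_{0i},\qquad L_Y(x_ix_j)=Y_{ij}.$$
A pair $i\ne j$ satisfies the *triangle inequalities* if $L_Y(yy')\ge0$ for every literal $y$ of $i$ and every literal $y'$ of $j$.

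Suppose that $Y$ is the Gram matrix of $v_0,\dots,v_m$ and that all $|Y_{0i}|<1$ for $i\ge 1$. Let $\bar v_i$ be the unit vector in the direction of $v_i-Y_{0i}v_0$. Put $c_0=0.86451$, and let $\Phi$ be the standard normal distribution function. *Threshold rounding* draws a standard Gaussian vector $g$ and sets $X_i=-1$ if
$$\langle\bar v_i,g\rangle<\Phi^{-1}\big((1-c_0Y_{0i})/2\big),$$
and $X_i=1$ otherwise. Thus $\mathbb EX_i=c_0Y_{0i}$.

**Lemma 1** ([2, Theorem 7.2 of the arXiv version]). *If the pair $i,j$ satisfies the triangle inequalities and $|Y_{0i}|,|Y_{0j}|,|Y_{ij}|\le1-10^{-5}$, then*
$$\Pr[X_i\ne X_j]\ge0.87362\,(1-Y_{ij})/2 .$$

The proof in [2] uses rigorous interval arithmetic.

## 4. PROPOSED VOLTAGE CONTROL FRAMEWORK

We first reduce the cost to a sum of elementary terms and bound each term by a quadratic. We then present and analyze the algorithm.

### 4.1 Problem Formulation

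For $a_{kj}\neq0$, let $y_{kj}=(1+\operatorname{sgn}(a_{kj})x_j)/2$. The deviation at bus $k$ differs by a constant from
$$s_k(x)=\sum_j|a_{kj}|\,y_{kj}(x)\in[0,T_k],\qquad T_k=\sum_j|a_{kj}|.$$
Its penalty is therefore $\phi_k(s_k(x))$ for a convex function $\phi_k$. A switching cost has the same form, with one literal and a linear $\phi_k$. Letting $k$ range over both kinds of term, the problem is to minimize
$$f(x)=\sum_k\phi_k(s_k(x)).\tag{1}$$

The extended ground set $\overline\Omega$ of [11] is the set of all $2m$ literals. With the penalties of all buses included, the supermodular extension is
$$\hat f(A)=\sum_k\phi_k\Big(\sum_j|a_{kj}|\,\mathbf 1[y_{kj}\in A]\Big),\qquad A\subseteq\overline\Omega .$$
We call $M$ *admissible* if $M\ge\hat f(A)$ for all $A$, as required in [11, Theorem 2]. Define
$$M_0=\tfrac12\big(\hat f(\emptyset)+\hat f(\overline\Omega)\big)=\tfrac12\sum_k\big(\phi_k(0)+\phi_k(T_k)\big).$$
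Every admissible $M$ satisfies $M\ge M_0$. The next lemma lets us work with piecewise linear penalties.

**Lemma 2.** *We have $M_0\ge f^*$. For rational $\eta\in(0,1)$, one can compute convex piecewise linear functions $\tilde\phi_k$ whose cost $\tilde f$ satisfies*
$$\tilde f\le f\le\tilde f+2\eta(M_0-f^*).$$
*The time is polynomial in the input size and $1/\eta$. The number $M_0$ is unchanged, and every admissible $M$ remains admissible.*

*Proof.* Terms with $T_k=0$ are constant and are left unchanged. For the other terms, let $\psi_k$ be the chord of $\phi_k$ over $[0,T_k]$ minus $\phi_k$. This function is concave and nonnegative, and it vanishes at both endpoints. Since $s_k(-x)=T_k-s_k(x)$,
$$0\le\sum_k\psi_k(s_k(x))\le 2M_0-f(x)-f(-x)\le2(M_0-f^*).\tag{2}$$

Fix $k$ and drop the index. Let $\tau$ be the least positive weight in $s$. Every subset sum of the weights lies in $\{0,T\}\cup[\tau,T-\tau]$. Interpolate $\psi$ linearly at $0$, $T$ and the points $t_i$ defined by
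$$\frac{t_i}{T-t_i}=(1+\eta)^i,\qquad |i|\le\lceil\log_{1+\eta}(T/\tau)\rceil .$$
The intervals $[t_i,t_{i+1}]$ cover $[\tau,T-\tau]$. For $s\in[t_i,t_{i+1}]$, concavity gives
$$\psi(t_i)\ge\frac{t_i}{s}\psi(s)\ge\frac{\psi(s)}{1+\eta},\qquad \psi(t_{i+1})\ge\frac{T-t_{i+1}}{T-s}\psi(s)\ge\frac{\psi(s)}{1+\eta}.$$
Let $\tilde\psi$ be $1+\eta$ times the interpolant. Then $\psi\le\tilde\psi\le(1+\eta)\psi$ at every subset sum. Take $\tilde\phi$ to be the chord minus $\tilde\psi$. It agrees with $\phi$ at the endpoints and is at most $\phi$ at every subset sum. The error bound follows from (2). □

### 4.2 Semidefinite Optimization Approach

**Definition 1.** A *reduced hinge* is a function $u=(1-s)_+$ with $s=\sum_ib_iy_i$, where the $y_i$ are literals of distinct devices, $0<b_i\le1$, and the total weight $T=\sum_ib_i$ is at least 2.

**Lemma 3.** *Suppose that all $\phi_k$ are piecewise linear. Each $\phi_k(s_k)$ is an affine function of its literals plus a nonnegative combination of reduced hinges. Each of these hinges uses either only literals $y_{kj}$ or only their complements. Consequently, one can compute in polynomial time a representation*
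$$M_0-f(x)=\langle d,x\rangle+\sum_e w_e\big(\tfrac12-u_e(x)\big),\qquad w_e>0,\tag{3}$$
*in which every $u_e$ is a reduced hinge.*

*Proof.* A convex piecewise linear function on $[0,T]$ is an affine function plus a nonnegative combination of functions $(t-s)_+$ with $0<t<T$. We apply two operations to such a term.

*Reflection* uses the identity
$$(t-s)_+=t-s+\big((T-t)-(T-s)\big)_+ .$$
Up to an affine function, it complements all literals and changes the threshold to $T-t$. *Truncation* lowers every weight larger than $t$ to $t$. This does not change the value at any Boolean point.

Reflect if necessary so that $t\le T/2$, and then truncate. If the new total weight is at least $2t$, division by $t$ gives a reduced hinge. Otherwise exactly one weight was truncated, and the others have a total $r<t$. If $r=0$, the term is affine. If $r>0$, reflect and truncate once more. The threshold is now $r$ and the total weight is $2r$, so division by $r$ gives a reduced hinge.

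To identify the constant in (3), average the resulting identity for term $k$ over a configuration that makes all $y_{kj}$ true and over its negative. The term averages to $(\phi_k(0)+\phi_k(T_k))/2$, each hinge to 1/2, and each $x_j$ to zero. Summing over $k$ gives (3). □

Let $K$ be the piecewise linear function on $[2,9]$ with the following knots.

| $T$ | 2 | 2.5 | 3 | 4 | 5 | 7 | 9 |
|---|---|---|---|---|---|---|---|
| $K(T)$ | 2 | 3.03 | 4.4 | 8.1 | 14 | 31 | 54 |

Set $\kappa(T)=1/K(T)$ for $T\le9$ and $\kappa(T)=0$ for $T>9$. To a reduced hinge $u$ we associate the quadratic
$$q=\kappa(T)(1-s)(T-s).$$
Replacing each hinge in (3) by its quadratic gives
$$Q(x)=\langle d,x\rangle+\sum_ew_e\big(\tfrac12-q_e(x)\big).$$
Our relaxation is
$$\max\{L_Y(Q):\ Y\succeq0,\ Y_{ii}=1,\ \text{all pairs satisfy the triangle inequalities}\}.\tag{4}$$

**Lemma 4.** *For every reduced hinge, $q\le u$. For the cost in (3), the value of (4) is at least $M_0-f^*$.*

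*Proof.* The inequality $K(T)\ge T$ holds at the knots, so $0\le\kappa(T)\le1/T$. Hence $q\le1-s$ for $0\le s\le1$, and $q\le0$ for $1\le s\le T$. It follows that $Q\ge M_0-f$. Every configuration $x$ gives a feasible matrix $Y=(1,x)(1,x)^{\mathsf T}$ of value $Q(x)$. □

### 4.3 Voltage Control Algorithm

The algorithm solves (4), rounds the solution, and then perturbs each device independently.

**Algorithm 1.** *Input:* an instance of (1) and $\epsilon\in(0,1/4)$.

1. Apply Lemma 2 with $\eta=\epsilon/4$, and apply Lemma 3 to $\tilde f$.
2. Find a feasible $Y$ for (4) whose value is at least $1-\epsilon/2$ times the optimum.
3. Apply threshold rounding to $Y'=0.9999\,Y+0.0001\,I$.
4. Negate the whole vector with probability $\pi$, where $0.9999\,c_0(1-2\pi)=5/6$. Call the result $X$.
5. Negate each coordinate of $X$ independently with probability 1/6. Return the result $Z$.

We analyze one reduced hinge $u=(1-s)_+$ at a time, starting with two moments of $s(X)$.

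**Lemma 5.** *If all pairs of devices in $u$ satisfy the triangle inequalities, then*
$$\mathbb E\,s(X)=\frac56L_Y(s)+\frac T{12},\qquad \mathbb E\big[s(X)(T-s(X))\big]\ge\frac{48}{55}L_Y\big(s(T-s)\big).$$

*Proof.* The first identity follows from $\mathbb EX_i=\frac56Y_{0i}$.

The matrix $Y'$ satisfies the hypotheses of Lemma 1 on every pair in $u$. Replacing $v_i$ by $-v_i$ preserves these hypotheses and almost surely negates the rounded coordinate. Lemma 1 therefore applies to literals of either sign. Step 4 does not affect whether two literals differ.

Let $D_{ij}=\mathbf 1[y_i\ne y_j]$. Since $L_{Y'}(D_{ij})\ge0.9999\,L_Y(D_{ij})\ge0$, we obtain
$$\mathbb ED_{ij}(X)\ge0.87362\cdot0.9999\,L_Y(D_{ij})\ge\tfrac{48}{55}L_Y(D_{ij}).$$
The second claim follows from $s(T-s)=\sum_{i<j}b_ib_jD_{ij}$. □

The next lemma bounds the effect of Step 5 without reference to the individual weights. For $\theta$ uniform on $[0,1)$, define
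$$\Psi(s,T)=216\;\mathbb E_\theta\Big[(5/6)^{\lfloor T+\theta\rfloor}\,5^{-\lfloor s+\theta\rfloor}\Big].$$

**Lemma 6.** *For every reduced hinge, $216\,\mathbb E[u(Z)\mid X]\le\Psi(s(X),T)$. Moreover, the mean of $u$ under a uniformly random configuration is at most 1/4.*

*Proof.* Fix $X$ and list the literals that are true at $X$ first. In this order, partition $(0,T]$ into left-open, right-closed intervals of lengths $b_i$. Let $C$ be the set of literals whose intervals meet $\mathbb Z-\theta$.

Each interval contains at most one such point, because $b_i\le1$. Hence $\Pr[y_i\in C]=b_i$. The set $C$ has $N=\lfloor T+\theta\rfloor$ elements, and $N_1=\lfloor s(X)+\theta\rfloor$ of them are true at $X$. For every configuration $z$, the union bound gives
$$u(z)\le\Pr_\theta[\text{all literals in }C\text{ are false at }z].\tag{5}$$
Given $\theta$, this event has probability $(1/6)^{N_1}(5/6)^{N-N_1}=(5/6)^N5^{-N_1}$ at $z=Z$. This proves the first claim. For uniform $z$, the event has probability $2^{-N}\le1/4$, which proves the second. □

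We now bound $\Psi$ by a quadratic whose coefficients match Lemma 5.

**Lemma 7.** *For all $T\ge2$ and $0\le s\le T$,*
$$\Psi(s,T)\le48+\kappa(T)\big[132T-144s-137.5\,s(T-s)\big].\tag{6}$$

*Proof.* The function $\Psi$ is nonincreasing in both arguments, and $\Psi(s+1,T)=\Psi(s,T)/5$. For $T>9$ we have $\Psi\le216(5/6)^9<48$. Assume from now on that $T\le9$.

Write $T=k+\delta$, with $k$ an integer and $\delta\in[0,1]$. For $s\in[0,1]$, the definition gives
$$\Psi(s,T)=216\Big(\frac56\Big)^k\Big[1-\frac\delta6-\frac{4s}5+\frac2{15}\min\{s,\delta\}\Big].\tag{7}$$

Each row of the following table gives a bound $\Psi\le a(T)-\ell s$. The bound is valid for the stated range of $s$ and for $T$ between the first and last listed knots. The rows together cover the domain. The last column is explained below.

| Row | Range of $s$ | Knots | $a(T)-\ell s$ | $\lfloor\Delta\rfloor$ at the knots |
|---|---|---|---|---|
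| 1 | $[0,1]$ | 2, 2.5 | $160-5T-120s$ | 959, 270 |
| 2 | $[0,1]$ | 2.5, 3 | $180-15T-110s$ | 160, 2003 |
| 3 | $[0,1]$ | 3, 4 | $162.5-12.5T-91s$ | 7092, 1194 |
| 4 | $[0,1]$ | 4, 5 | $173-17T-69s$ | 18212, 36909 |
| 5 | $[0,1]$ | 5, 7 | $152-13T-46s$ | 27543, 184469 |
| 6 | $[0,1]$ | 7, 9 | $61-23s$ | 131707, 247839 |
| 7 | $[1,2]$ | 2, 2.5, 3 | $56-T-24s$ | 959, 84, 2389 |
| 8 | $[1,2]$ | 3, 4, 5, 7, 9 | $45-20s$ | 5567, 20741, 81947, 322667, 651597 |
| 9 | $[2,T]$ | 2, 2.5, 3 | $6$ | 15839, 13592, 9747 |
| 10 | $[2,T]$ | 3, 4, 5, 7, 9 | $5$ | 12167, 329, 2707, 17007, 21957 |

The bounds are obtained as follows.

- Row 1 uses $\min\{s,\delta\}\le\delta$ in (7). This bound holds for all $T\in[2,3]$.
- Rows 2 and 3 use $\min\{s,\delta\}\le(s+\delta)/2$.
- Rows 4 and 5 use $\min\{s,\delta\}\le s$. For $k=4,5,6$, this bounds $\Psi$ by $105-17\delta-69s$, $87-14\delta-57s$ and $73-12\delta-48s$, respectively.
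- Row 6 uses $\Psi(s,T)\le\Psi(s,7)\le61(1-4s/5)$.
- Rows 7 and 8 apply $\Psi(s,T)=\Psi(s-1,T)/5$ to row 1 and to the bound $\Psi(\sigma,T)\le\Psi(\sigma,3)=125-100\sigma$ for $\sigma\in[0,1]$.
- Rows 9 and 10 use $\Psi(2,2)=6$ and $\Psi(2,3)=5$.

It remains to show that $a-\ell s$ is at most the right side of (6). After multiplication by $K=K(T)$, this reads
$$137.5\,s^2-(144+137.5T-K\ell)\,s+132T-K(a-48)\ge0 .$$
It holds for every real $s$ provided that
$$\Delta(T):=550\big[132T-K(a-48)\big]-(144+137.5T-K\ell)^2\ge0 .$$

Between consecutive knots, $\Delta$ is a quadratic in $T$. Its leading coefficient is $-550K'a'-(137.5-K'\ell)^2$, where $K'$ and $a'$ are the slopes. This is nonpositive when $a$ is constant. In rows 1 to 5 it equals, to the nearest integer,
$$-6369,\quad-4258,\quad-14243,\quad-17519,\quad-3487 .$$
On the two intervals of row 7 it equals $-6622$ and $-3640$, again to the nearest integer. Thus $\Delta$ is concave between consecutive knots. The table shows that it is positive at the knots, so it is positive throughout. □

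These lemmas yield the main result.

**Theorem 1.** *For every instance of (1), with convex penalties and sensitivities of either sign, and for every $M\ge M_0$, the output of Algorithm 1 satisfies*
$$\mathbb E[M-f(Z)]\ge\Big(\frac59-\epsilon\Big)(M-f^*).$$
*In particular, this holds for every admissible $M$.*

*Proof.* For each reduced hinge, Lemmas 6, 7 and 5 give
$$\begin{aligned}216\,\mathbb Eu(Z)&\le48+\kappa(T)\big[132T-120L_Y(s)-12T-120L_Y(s(T-s))\big]\\&=48+120\,L_Y(q).\end{aligned}$$
Step 5 multiplies the mean of each coordinate by 2/3. Therefore
$$\mathbb E\big[\tfrac12-u(Z)\big]\ge\tfrac59L_Y\big(\tfrac12-q\big),\qquad\mathbb EZ_i=\tfrac59Y_{0i}.\tag{8}$$
Substitute (8) into the representation (3) of $\tilde f$. By Lemma 4 and $\tilde f\le f$,
$$\mathbb E[M_0-\tilde f(Z)]\ge\tfrac59L_Y(Q)\ge\tfrac59(1-\epsilon/2)(M_0-f^*).$$
By Lemma 2, replacing $\tilde f$ by $f$ loses at most $(\epsilon/2)(M_0-f^*)$. This proves the claim for $M=M_0$. Raising $M$ increases the left side at rate 1 and the right side at a smaller rate. □

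### 4.4 Voltage Control Under Heavy Loading

Under heavy loading all $a_{kj}$ are nonnegative [11, Lemma 6]. The bound of 1/2 in [11, Lemma 7] then requires only $M\ge\max_xf(x)$. Theorem 1 covers this choice of $M$ as well.

**Corollary 1.** *If all $a_{kj}\ge0$, then Algorithm 1 has optimality bound $5/9-\epsilon$ for every $M\ge\max_xf(x)$.*

*Proof.* At the all-on and all-off configurations, each $s_k$ takes the two values $0$ and $T_k$. Hence $M_0=\frac12(f(\mathbf 1)+f(-\mathbf 1))\le M$. □

### 4.5 Complexity Analysis and Comparison

**Proposition 1.** *Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$. For $M\ge M_0$ and $\zeta\in(0,1)$, the best of $\lceil\epsilon^{-1}\ln(1/\zeta)\rceil$ independent roundings achieves the bound $5/9-2\epsilon$ with probability at least $1-\zeta$.*

*Proof.* Lemmas 2 and 3 produce polynomially many hinges. Program (4) has a matrix of order $m+1$ and $O(m^2)$ constraints, and $Y=I$ is strictly feasible.

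Put $W=\sum_ew_e$. Evaluating (3) at a uniform configuration, using Lemma 6, and at a maximizer of $\langle d,x\rangle$ shows that the value of (4) is at least
$$\max\{W/4,\ \|d\|_1-W/2\}\ge(W+\|d\|_1)/8 .$$
Additive SDP accuracy therefore gives the required relative accuracy. If $W+\|d\|_1=0$, any feasible matrix suffices. As usual, the rounding is carried out to polynomially many bits, and the error is absorbed by the slack in $\epsilon$.

The variable $f(Z)-f^*$ is nonnegative and has mean at most $(4/9+\epsilon)(M-f^*)$. By Markov's inequality, one rounding succeeds with probability at least $\epsilon$. □

The algorithms of [11] need only evaluations of the cost, whereas ours also solves an SDP. Their local search can be run afterwards from $Z$, since it only lowers the cost.

## 5. LIMITS OF APPROXIMATION

In this section the input is an instance of (1) together with an admissible $M$. The hardness statements allow arbitrary sensitivity matrices, as does the proof of [11, Theorem 2]. We do not claim them for matrices restricted to be inverse power flow Jacobians.

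Let $\Lambda_N$ consist of single literals and the payoff functions
$$\min\Big\{\sum_i\alpha_i(1-y_i),\ \sum_i\beta_iy_i\Big\}.\tag{9}$$
Here the $y_i$ are literals of distinct variables, and $\alpha_i,\beta_i$ are nonnegative integers with $\sum_i(\alpha_i+\beta_i)\le N$. Up to renaming variables, $\Lambda_N$ is finite. A $\Lambda_N$-instance asks to maximize a nonnegative combination of such payoffs.

The *basic SDP* chooses $Y\succeq0$ with unit diagonal and, for each payoff, a distribution on its variables whose first and second moments agree with $Y$. It maximizes the total expected payoff. Let $\rho_N$ be the infimum, over nonzero instances, of the true optimum divided by the SDP value. Define
$$\alpha^*=\inf_N\rho_N .$$

**Lemma 8** ([15, 16]). *For fixed $N$ and $\epsilon>0$, $\Lambda_N$-instances admit a randomized polynomial-time $(\rho_N-\epsilon)$-approximation. Under UGC, achieving $\rho_N+\epsilon$ is NP-hard.*

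These results hold for every finite family of payoffs, with additive error. For nonzero nonnegative payoffs the error is also multiplicative, because a uniform assignment earns a fixed fraction of the total weight.

The next two lemmas relate these instances to voltage control. The first uses the threshold-set argument behind the Lovász extension. Du [6] uses a related linear program for polynomial objectives.

**Lemma 9.** *Let all $\phi_k$ be piecewise linear, and let $M$ be admissible. In polynomial time, $M-f$ can be written as a nonnegative combination of the constant 1, literals, and terms $\min\{U_e,V_e\}$ with*
$$U_e=\sum_ip_{ei}(1-y_{ei}),\qquad V_e=\sum_i(b_{ei}-p_{ei})y_{ei}.$$
*Here $b_{ei}$ and $y_{ei}$ are the weights and literals of the hinge $u_e$, and $0\le p_e\le b_e$ with $\sum_ip_{ei}=1$. Moreover, $\min\{U_e,V_e\}=U_e-u_e$.*

*Proof.* For any such $p_e$ we have $u_e=(U_e-V_e)_+$, which gives the last identity. By (3), the function
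$$R_p=M-f-\sum_ew_e(U_e-u_e)$$
is affine in $x$. Extend it and the literals affinely to $[-1,1]^m$.

Fix $x\in[-1,1]^m$. For each $e$, sort its literals by decreasing value at $x$, and let $p_e$ consist of the first unit of the mass $b_e$ in that order. If $z$ is the indicator vector of an initial segment of this order, then
$$(1-b_e\cdot z)_+=1-p_e\cdot z .$$

Let $A_\theta=\{y\in\overline\Omega:y(x)>\theta\}$, with $\theta$ uniform on $[0,1)$. The identity for each term in Lemma 3 holds for all Boolean values of its literals, so it applies to $\hat f(A_\theta)$. There, hinge $e$ is evaluated either at $z_i=\mathbf 1[y_{ei}(x)>\theta]$ for all $i$, or at $z_i=\mathbf 1[y_{ei}(x)\ge1-\theta]$ for all $i$.

In both cases $z$ indicates an initial segment, and $\mathbb Ez_i=y_{ei}(x)$. The mean of the hinge is thus $U_e(x)$. Hence
$$R_p(x)=\mathbb E\big[M-\hat f(A_\theta)\big]\ge0 .$$

The function $R_p(x)$ is affine in each of $p$ and $x$. By the minimax theorem, a single $p$ satisfies $R_p\ge0$ on all of $[-1,1]^m$. Writing $R_p=r_0+\langle r,x\rangle$, this condition is $r_0\ge\|r\|_1$, so $p$ can be found by linear programming. Such an affine function is a nonnegative combination of 1 and literals. □

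**Lemma 10.** *The objective of every $\Lambda_N$-instance equals $M-f$ for an instance of (1) with penalties $h_k(t)=|t|$, no switching costs, and an admissible $M$. The construction takes polynomial time.*

*Proof.* Up to a constant, the negative of (9) equals
$$\tfrac12\Big|\sum_i(\alpha_i+\beta_i)y_i-\sum_i\alpha_i\Big|+\tfrac12\sum_i(\alpha_i-\beta_i)y_i .$$
Up to a constant, any real multiple of a literal $y$ equals $|cy|$ or $|cy-c|$ with $c\ge0$. This also covers the payoffs that are single literals. Use one bus for each absolute value, absorb the payoff weights into its coefficients, and collect the constants in $M$.

All buses created for one payoff have nonnegative coefficients on the same literals $y_i$. Therefore $M-\hat f(A)$ is the weighted sum of the payoffs with each $y_i$ replaced by $\mathbf 1[y_i\in A]$. This sum is nonnegative. □

**Theorem 2.** *Consider voltage control with arbitrary sensitivity matrices, convex penalties, and a given admissible $M$.*

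*(a) We have $5/9\le\alpha^*\le3/4$.*

*(b) For every fixed $\epsilon>0$, a randomized polynomial-time algorithm has optimality bound $\alpha^*-\epsilon$.*

*(c) For every fixed $\epsilon>0$, achieving $3/4+\epsilon$ is NP-hard. Under UGC, so is achieving $\alpha^*+\epsilon$. Both statements hold with $h_k(t)=|t|$ and no switching costs.*

*Proof.* We begin with (c). The UGC statement follows from Lemmas 8 and 10, with $N$ chosen so that $\rho_N<\alpha^*+\epsilon/2$.

For the other statement, encode an equation $x_1x_2x_3=\pm1$ by the four clauses that exclude its violating assignments. Give the clause $y_1\vee y_2\vee y_3$ the payoff
$$\min\{1-y_1,\ y_2+y_3\}=(y_1\vee y_2\vee y_3)-y_1 .$$
The first variable occurs twice with each sign. The four payoffs therefore sum to 2 if the equation holds and to 1 otherwise. Håstad [9] proved that, for every $\eta>0$, it is NP-hard to distinguish systems of such equations in which a $1-\eta$ fraction can be satisfied from systems in which at most a $1/2+\eta$ fraction can. The ratio $(3/2+\eta)/(2-\eta)$ tends to 3/4, and Lemma 10 completes the proof of (c).

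For (a), take both equations on the same three variables. Every assignment earns 3. The basic SDP earns 4, using $Y=I$ and the uniform distribution on the solutions of each equation. Hence $\alpha^*\le3/4$.

For the lower bound, apply Lemmas 10 and 3 to each payoff separately. This writes the payoff as a nonnegative constant plus an expression of the form (3) in its own variables. In a basic SDP solution, its local distribution $\nu$ supplies the triangle inequalities. It also gives $L_Y(q_e)=\mathbb E_\nu q_e\le\mathbb E_\nu u_e$. By (8), Steps 3 to 5 of Algorithm 1 earn at least 5/9 of the SDP value in expectation.

For (b), fix a small $\eta>0$. By Lemma 2 we may assume piecewise linear penalties, at a loss of $2\eta$ in the bound. Apply Lemma 9, and let $W'$ be the total weight of the nonconstant terms. Each such term takes values in $[0,1]$ and, by Lemma 6, has uniform mean at least 1/4. Thus
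$$W'\le4(M-f^*).$$

Let $t_e=\sum_ib_{ei}-1\ge 1$ be the total weight of $V_e$. Call term $e$ *long* if $t_e>4/\eta^2$. We form a new objective $H$ as follows.

- Replace each long term by $U_e$, which is a combination of literals.
- For every other term, draw $j$ literals from $U_e$ and $l=\lceil jt_e\rceil$ literals from $V_e$, independently and in proportion to their weights. Let $U'$ and $V'$ be the two sums divided by $j$. Replace the term by $\mathbb E\min\{U',V'\}$.

At every configuration, the second replacement has error at most
$$\mathbb E|U'-U_e|+\mathbb E|V'-V_e|\le j^{-1/2}+(\sqrt l+1)/j .$$
This is at most $\eta$ for some $j$ that depends only on $\eta$. The expectation can be expanded into at most $m^{j+l}$ payoffs of the form (9). So $H$ is a nonnegative constant plus a $\Lambda_N$-instance of polynomial size, with $N$ depending only on $\eta$, and
$$H\ge M-f-\eta W'.$$

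Use Lemma 8 to find $x$ with $\mathbb EH(x)\ge(\alpha^*-\eta)\max H$. Obtain $Z$ by negating each coordinate of $x$ independently with probability $\eta$. We bound the effect of this noise for fixed $x$.

A literal loses at most $\eta$ in expectation. Next consider a term with value $v=\min\{U_e(x),V_e(x)\}>0$. Let $\xi,\xi'\in[0,1]$ be the fractions of the true weight of $U_e$ and $V_e$ that remain true. Both have mean $1-\eta$, and the new value is at least $v(\xi+\xi'-1)$. The expected loss is thus at most $2\eta$.

For a long term, $V_e(Z)$ has mean at least $\eta t_e\ge2$ and variance at most $\eta t_e$. Chebyshev's inequality gives $\Pr[V_e(Z)<1]\le4/(\eta t_e)\le\eta$. The expected value of the term is therefore at least $U_e(x)-2\eta$.

Adding these estimates and the sampling error,
$$\mathbb E[M-f(Z)]\ge\mathbb EH(x)-3\eta W'\ge(\alpha^*-17\eta)(M-f^*).$$
Taking $\eta\le\epsilon/19$ proves (b). □

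## 6. CONCLUSIONS AND FUTURE WORK

For linearized voltage control with convex penalties, we raised the optimality bound of [11] from 1/3 to $5/9-\epsilon$ in expectation and removed the assumption on local optima. The same algorithm improves the bound of 1/2 under heavy loading. For arbitrary sensitivity matrices, the approximation threshold under UGC is the constant $\alpha^*\in[5/9,3/4]$.

The value of $\alpha^*$ remains open. The algorithm that approaches it is of theoretical interest only, since the degree of its running time depends on $\epsilon$. Two further questions are whether the structure of physical Jacobians permits a better bound and how Algorithm 1 performs on standard test systems.
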